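# $\phi$-UPDATE IN THE WORST CASE: AN EXACT EXPONENT AND A COMPLEXITY DICHOTOMY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The $\phi$-update of Li, Liu & Wei (2025) reweights each action by a function $\phi$ of its advantage. It converges linearly for every continuous, positive and strictly increasing $\phi$, but this guarantee gives no a priori bound on the number of iterations. We show that the worst case is governed by one number $b_\phi$: the least $b\ge0$ such that $\log(\phi(t)/\phi(0))$ dominates a positive multiple of $(1-e^{-bt})/b$. With step size $\eta$ and effective horizon $H$, and under mild regularity conditions, the worst-case number of iterations is $\exp((b_\phi+o(1))\eta H)$ as $H\to\infty$ and then $\eta\to0$. For any fixed step size, $\phi$-update runs in polynomial time if and only if $\phi(t)\ge\phi(0)e^{ct}$ for some $c>0$ and $\log\phi$ grows at most polynomially. Thus clipping advantages from below preserves polynomial time, while clipping them from above destroys it. Moreover, any $\phi$ that has the slope of softmax natural policy gradient at zero and a better asymptotic rate on one MDP needs exponential time on others.

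## 1 INTRODUCTION

Consider a finite Markov Decision Process (MDP) $\mathcal M(\mathcal S,\mathcal A,P,r,\gamma)$ with rewards in $[0,1]$. A policy $\pi$ has state values, action values and advantages

$$V^\pi(s)=\mathbb E\Big[\sum_{t\ge0}\gamma^tr(s_t,a_t)\,\Big|\,s_0=s,\pi\Big],\qquad Q^\pi(s,a)=r(s,a)+\gamma\,\mathbb E_{s'\sim P(\cdot|s,a)}V^\pi(s'),$$

and $A^\pi(s,a)=Q^\pi(s,a)-V^\pi(s)$. Many policy optimization methods approach the optimal value $V^*$ by shifting probability towards actions of high advantage. Li, Liu & Wei (2025) formalized this pattern as

$$(\phi\text{-update})\qquad \pi^{k+1}(a|s)=\frac{\pi^k(a|s)\,\phi(\eta A^k(s,a))}{Z^k_s},\tag{1}$$

where $A^k=A^{\pi^k}$ and $Z_s^k$ is the normalizing constant. Softmax natural policy gradient (NPG) is the case $\phi=\exp$. This paper determines which choices of $\phi$ give efficient algorithms.

### 1.1 RELATED WORKS

**NPG and policy mirror descent** Agarwal et al. (2021) proved an $O(1/k)$ bound for softmax NPG that is independent of $|\mathcal S|$ and polynomial in the horizon. Xiao (2022) extended it to policy mirror descent. These proofs use a mirror descent structure that (1) lacks in general.

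**General scaling functions** The closest work is Li, Liu & Wei (2025). They prove global linear convergence of (1), convergence of the policy, and the exact asymptotic rate $\phi(-\eta\Delta)/\phi(0)$, where $\Delta$ is the optimal advantage gap. Their global rate depends on the trajectory. They point out the difficulty of bounding the time needed to reach a given accuracy (their Remark B.2), and they ask for more efficient $\phi$. Asad et al. (2025) study $\phi(t)=1+t$, also with a trajectory-dependent rate. For the related success conditioning update, Brun & Sun (2026) prove an $O(\varepsilon^{-p})$ bound with an instance-dependent exponent. Clipped exponential weights appear in practical methods such as advantage-weighted regression (Peng et al., 2019) and Muesli (Hessel et al., 2021).

**Lower bounds** Li et al. (2023) showed that softmax policy gradient can take exponential time, using delays that compound along a chain of states. See also Laroche & Tachet (2022). We borrow the idea of compounding delays. Their slowdown comes from a factor $\pi(a|s)$ in the logit update, which is absent from (1). Our mechanism is closer to that of Hofbauer & Weibull (1996), who showed that dominated strategies can survive in games when growth rates are non-convex functions of payoffs.

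### 1.2 MOTIVATION AND CONTRIBUTION

The asymptotic rate $\phi(-\eta\Delta)/\phi(0)$ suggests that a good $\phi$ should punish negative advantages severely. However, an optimal action can look bad until later states have been learned, and the punishment it receives must then be undone. We quantify this cost.

**Dimension-free upper bound** Theorem 3.1 gives an a priori error bound for (1) that does not involve $|\mathcal S|$, the gap or the trajectory. It contains the NPG bound as a special case.

**Matching lower bound** For every $\phi$ with $b_\phi>0$, Theorem 3.2 gives MDPs of polynomial size on which the value grows only logarithmically in $k$.

**Exact exponent and dichotomy** The two bounds determine the worst-case exponent (Theorem 3.3) and characterize the polynomial-time scaling functions (Theorem 3.4). Among those with a given slope at zero, NPG has the best asymptotic rate on every MDP (Corollary 3.2).

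## 2 NOTATIONS, SETTINGS AND THE AVERSION INDEX

### 2.1 NOTATIONS AND SETTINGS

Policy evaluation is exact, the step size $\eta>0$ is constant, and $\pi^0$ is uniform. We normalize $\phi(0)=1$, which does not change (1), and write

$$H=\frac1{1-\gamma},\qquad R=\eta H,\qquad g=\log\phi,\qquad T(\varepsilon)=\min\{k:\|V^*-V^k\|_\infty\le\varepsilon\}.$$

All values lie in $[0,H]$, so (1) evaluates $\phi$ only on $[-R,R]$. For $b\ge0$ let

$$\psi_b(t)=\frac{1-e^{-bt}}b,\qquad \Psi_b(t)=\frac{e^{bt}-1}b,\qquad \psi_0(t)=\Psi_0(t)=t.$$

### 2.2 AVERSION INDEX AND ASSUMPTIONS

**Assumptions.** Unless stated otherwise, $\phi$ is defined on $\mathbb R$. We use the following conditions.

(A1) $\phi$ is continuous and nondecreasing, and $\phi(t)\ne1$ for $t\ne0$.

(A2) $\phi$ is positive.

(A3) $\phi(t)-1=O(t^\beta)$ as $t\downarrow0$, for some $\beta>0$.

These are weaker than assumptions (I)–(III) of Li, Liu & Wei (2025). In particular, they allow clipping.

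**Definition 2.1** (Aversion index). *Call $b\ge0$ admissible if there is $c>0$ such that $g(t)\ge c\,\psi_b(t)$ for all $t\in\mathbb R$. The aversion index $b_\phi\in[0,\infty]$ is the infimum of the admissible $b$.*

The name reflects that $\psi_b$ is the utility function with constant absolute risk aversion $b$. A finite infimum is attained (Lemma A.2). Hence $b_\phi=0$ exactly when $\phi(t)\ge e^{ct}$ on $\mathbb R$ for some $c>0$.

## 3 COMPLEXITY ANALYSIS OF $\phi$-UPDATE

The proofs for the three subsections are in Appendices B, C and D.

### 3.1 DIMENSION-FREE UPPER BOUND

In this subsection $\phi$ only needs to be defined on $[-R,R]$.

**Theorem 3.1** (Upper Bound). *Assume* (A1), (A2). *Let $b\ge0$ and $c>0$ satisfy $g\ge c\psi_b$ on $[-R,R]$. Choose $(\sigma,K)$ in either of two ways:*

*(a) $\sigma=0$, and $K\ge0$ satisfies $\phi(t)g(t)-ct\le Kt(\phi(t)-1)$ on $[-R,R]$;*

*(b) $\sigma=g(z)$ and $K=(1+g(R))/z$, where $z\in(0,R]$ is such that $b\sigma H<c$.*

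*Then for every MDP and every $k\ge0$,*

$$\Psi_b\big(\eta\|V^*-V^k\|_\infty\big)\le\frac{H}{c-b\sigma H}\left(\sigma+\frac{e^{bR}(\log|\mathcal A|+KR)}{k+1}\right).\tag{2}$$

*In case (a), it follows that*

$$\|V^*-V^k\|_\infty\le\frac{e^{b\eta H}}{c\,(k+1)}\left(\frac{H\log|\mathcal A|}{\eta}+KH^2\right).\tag{3}$$

For NPG one can take $(b,c,K)=(0,1,1)$, which recovers the bound of Agarwal et al. (2021). As in their proof, we track the log-probability of an optimal action. The new step is to weight its $k$-th increment by $\exp(b\eta(V^*(s)-V^k(s)))$. These weights decrease with $k$, so summation by parts applies. They also turn $\psi_b$ of the scaled advantage into a difference that telescopes along optimal transitions.

**Corollary 3.1.** *Fix $R>0$. Assume* (A1), (A2) *on $[-R,R]$, and suppose $\phi$ is twice differentiable at $0$ with $\phi'(0)>0$. With $\eta=R(1-\gamma)$,*

$$\|V^*-V^k\|_\infty\le C_{\phi,R}\,\frac{1+\log|\mathcal A|}{(1-\gamma)^2(k+1)}.$$

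**Remark 3.1.** This covers the polynomial updates $(1+pt)^p$ of Li, Liu & Wei (2025) with constant step size and $R<1/p$. The case $p=1$ is the method of Asad et al. (2025).

### 3.2 MATCHING LOWER BOUND

We also allow the update to be damped by using $\phi^\lambda$ with $\lambda\in(0,1]$. This multiplies every logit increment by $\lambda$.

**Theorem 3.2** (Lower Bound). *Assume* (A1), (A2). *Let $0<b<b_\phi$ and $\delta\in(0,1)$. There are $\eta_0,C>0$, depending only on $\phi,b,\delta$, with the following property. Whenever $\eta\le\eta_0$, $R=\eta H\ge C$ and $\lambda\in(0,1]$, there is an MDP with horizon $H$, at most $CR^3$ states and at most $R^C$ actions, and a state $s_0$, for which $\phi^\lambda$-update satisfies*

$$V^*(s_0)\ge(1-\delta)H\qquad\text{and}\qquad V^k(s_0)\le\frac{\log(2+\lambda k)}{b\eta}\quad\text{for all }k\ge0.\tag{4}$$

In the construction, the values of two competing actions rise as interleaved staircases in $\log k$. The advantage of the optimal action alternates in sign. Its time average is positive, but the time average of $g(\eta A)$ is negative, so the action stays suppressed. When the action is finally adopted, it adds a step to the staircase. The longer staircase then delays the next state.

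**Remark 3.2.** For $\eta>\eta_0$, take the MDP built for $\eta_0$ and multiply its rewards by $\eta_0/\eta$. The policy iterates are unchanged. Thus $b_\phi>0$ implies $T(1)\ge e^{\Omega(H)}$ in the worst case for every fixed $\eta$.

**Remark 3.3.** Theorem 3.5 of Li, Liu & Wei (2025) bounds the error by $\|V^*-V^0\|_\infty\prod_{t<k}\big(1-\frac{D_t}{H(1+D_t)}\big)$ for certain trajectory-dependent $D_t\geq 0$. Their Remark 3.8 asks whether $D_t$ can be exponentially small. Take $\delta=1/4$, $\lambda=1$ and $k=\lfloor e^{bR/4}\rfloor-2$ in (4). The error is still at least $H/2$, so $\sum_{t<k}D_t/(1+D_t)\le H\log2$. For fixed $\eta$, most of these $D_t$ are therefore exponentially small in $H$.

### 3.3 EXACT EXPONENT AND DICHOTOMY

For $\rho\in[0,1)$, let $N_\rho(\eta,H)$ be the supremum of $T(\max\{\rho H,1\})$ over all finite MDPs with horizon $H$ and $\log|\mathcal A|\le H$.

**Theorem 3.3** (Exact Exponent). *Assume* (A1)–(A3) *and $\log g(t)=o(t)$ as $t\to\infty$. Then*

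$$\lim_{\eta\to0}\liminf_{H\to\infty}\frac{\log(2+N_\rho(\eta,H))}{\eta H}=\lim_{\eta\to0}\limsup_{H\to\infty}\frac{\log(2+N_\rho(\eta,H))}{\eta H}=(1-\rho)\,b_\phi .$$

*If $0<b_\phi<\infty$, then $N_0(\eta,H)=e^{\Theta(H)}$ for every fixed $\eta>0$.*

The dependence on $\rho$ describes the whole worst-case learning curve. To leading order, the error after $k$ iterations is $\big(H-\frac{\log k}{b_\phi\eta}\big)_+$.

**Theorem 3.4** (Dichotomy). *Assume* (A1)–(A3) *and fix any $\eta>0$. The following are equivalent, where the polynomials may depend on $\phi$ and $\eta$.*

1. *$T(\varepsilon)\le\mathrm{poly}(|\mathcal S|,|\mathcal A|,H,1/\varepsilon)$ for all MDPs and all $\varepsilon\in(0,1]$.*
2. *$T(\varepsilon)\le\mathrm{poly}(H,1/\varepsilon)\,(1+\log|\mathcal A|)$ for all MDPs and all $\varepsilon\in(0,1]$.*
3. *There are $c,C>0$ such that $ct\le\log\phi(t)\le C(1+|t|)^C$ for all $t\in\mathbb R$.*

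**Corollary 3.2** (Extremality of NPG). *Assume* (A1), (A2). *In each case below $b_\phi>0$, so $\phi$-update needs $e^{\Omega(H)}$ iterations in the worst case for every fixed $\eta$:*

1. *$\phi$ is bounded;*
2. *$\log\phi$ is concave or odd, and is not linear;*
3. *$\phi'(0)=1$ and $\phi(-t)<e^{-t}$ for some $t>0$.*

**Remark 3.4.** With $t=\eta\Delta$, the condition in case 3 says that $\phi$-update has a better asymptotic rate than NPG on some MDP. Case 2 includes every nonlinear variant of NPG in Appendix F.1 of Li, Liu & Wei (2025).

## 4 EXAMPLES AND DISCUSSION

### 4.1 EXAMPLES

The following values are verified in Appendix E. Here $w>0$.

| $\phi(t)$ | $b_\phi$ | Worst case at fixed $\eta$ |
|---|---|---|
| $e^t$ (NPG) | $0$ | polynomial |
| $e^{\max\{t,-w\}}$ or $(1+e^t)/2$ | $0$ | polynomial |
| $e^{\min\{t,w\}}$ or $e^{\operatorname{clip}(t,-w,w)}$ | $1/w$ | $e^{\Theta(H)}$ |
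| $2/(1+e^{-t})$ (sigmoid) | $1/(2\log2)$ | $e^{\Theta(H)}$ |
| $\exp(\operatorname{sgn}(t)\lvert t\rvert^p)$, $0<p\ne1$ | $\infty$ | $e^{\Omega(H)}$ |

### 4.2 THE ROLE OF THE STEP SIZE

For the clipped and sigmoid rules, damping the logit update does not help, since Theorem 3.2 holds for every $\lambda$. Shrinking the argument of $\phi$ by taking $\eta=\Theta(1-\gamma)$ does restore polynomial time (Corollary 3.1).

For the last row of the table, even this fails. A step $\eta\le\eta_0$ is the same as the step $\eta_0$ with damping $\lambda=(\eta/\eta_0)^p$. The $e^{\Omega(H)}$ lower bound therefore holds uniformly over $\eta\le\eta_0$.

The results concern the exact tabular iteration (1). They do not cover time-varying steps, such as those produced by advantage normalization or by visitation weights.

## 5 CONCLUSION AND FUTURE WORK

The aversion index determines the worst-case exponent of $\phi$-update. Together with a growth condition, it also decides whether the method runs in polynomial time.

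Two questions remain open. First, for fixed $\eta$ we determine the exponent only up to a constant factor. Second, our hard MDPs have two distinct actions per state, duplicated polynomially many times so that the initial policy can be uniform. We do not know whether a bounded number of actions suffices for every $\phi$ with $b_\phi>0$.

# Appendix

## A USEFUL LEMMAS

The first lemma is the ascent property of Li, Liu & Wei (2025, Proposition 3.1), under our weaker assumptions.

**Lemma A.1.** *Assume* (A1), (A2). *Fix $s$ and $k$, and let $U=\eta A^k(s,a)$ with $a\sim\pi^k(\cdot|s)$. Then*

$$\eta\big(V^{k+1}(s)-V^k(s)\big)\ \ge\ \frac{\mathbb E[U(\phi(U)-1)]}{Z^k_s}\ \ge\ 0.$$

*Proof.* Since $\mathbb EU=0$, the middle term equals $\eta\sum_a\pi^{k+1}(a|s)A^k(s,a)$. It is nonnegative because $t(\phi(t)-1)\ge0$. The policy improvement theorem gives $V^{k+1}\ge V^k$, and hence $Q^{k+1}\ge Q^k$. Therefore $V^{k+1}(s)\ge\sum_a\pi^{k+1}(a|s)Q^k(s,a)$. □

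The second lemma is a two-point test of the kind known in risk theory as the diffidence theorem (Gollier, 2001).

**Lemma A.2.** *Assume* (A1), (A2). *A number $b\ge0$ is admissible if and only if*

$$g(-x)\psi_b(y)+g(y)\Psi_b(x)\ge0\qquad\text{for all }x,y>0.\tag{5}$$

*If $b_\phi<\infty$, the set of admissible numbers is $[b_\phi,\infty)$.*

*Proof.* The condition $g\ge c\psi_b$ says that $-g(-x)/\Psi_b(x)\le c\le g(y)/\psi_b(y)$ for all $x,y>0$. The left side is positive, so such a $c>0$ exists exactly when (5) holds. Condition (5) is closed in $b$. Admissibility is preserved when $b$ increases, because $\psi_b(t)=\int_0^te^{-bs}ds$ is nonincreasing in $b$ for every real $t$. □

## B PROOFS OF RESULTS IN SECTION 3.1

### B.1 PROOF OF THEOREM 3.1

Let $x_t(s)=\eta(V^*(s)-V^t(s))\in[0,R]$. By Lemma A.1, it is nonincreasing in $t$.

**The normalizing constant.** With $U$ as in Lemma A.1 at iteration $t$, we claim that

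$$\mathbb E[\phi(U)g(U)]\le\sigma Z^t_s+K\,\mathbb E[U(\phi(U)-1)].$$

In case (a), this follows from $\mathbb EU=0$. In case (b), we have $\phi(U)g(U)\le\sigma\phi(U)$ when $U\le z$. When $U>z$, the inequality $g\le\phi-1$ gives

$$\phi(U)g(U)\le(1+g(U))(\phi(U)-1)\le KU(\phi(U)-1).$$

Both upper bounds are always nonnegative, so the claim follows. Jensen's inequality gives $Z^t_s\log Z^t_s\le\mathbb E[\phi(U)g(U)]$. By Lemma A.1,

$$\log Z^t_s\le\sigma+K\big(x_t(s)-x_{t+1}(s)\big).\tag{6}$$

**Weighted summation.** Let $S(s)=\sum_{t=0}^k\Psi_b(x_t(s))$, and fix a state $s$ that maximizes $S$. Let $a^*$ be an optimal action at $s$, and put

$$y_t=\gamma\sum_{s'}P(s'|s,a^*)\,x_t(s'),\qquad w_t=e^{bx_t(s)}=1+b\Psi_b(x_t(s)).$$

The Bellman optimality equation gives $\eta A^t(s,a^*)=x_t(s)-y_t$. By (1), for every $j$,

$$L_j:=\sum_{t=0}^{j}\big(g(x_t(s)-y_t)-\log Z^t_s\big)=\log\frac{\pi^{j+1}(a^*|s)}{\pi^0(a^*|s)}\le\log|\mathcal A|.$$

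The weights $w_t$ are positive, nonincreasing and at most $e^{bR}$. Summation by parts gives

$$\sum_{t=0}^kw_t\big(g(x_t(s)-y_t)-\log Z^t_s\big)=w_kL_k+\sum_{t<k}(w_t-w_{t+1})L_t\le e^{bR}\log|\mathcal A|.$$

Combining this with (6),

$$\sum_{t=0}^kw_t\,g(x_t(s)-y_t)\le\sigma(k+1)+b\sigma S(s)+e^{bR}(\log|\mathcal A|+KR).$$

On the other hand, $e^{bx}\psi_b(x-y)=\Psi_b(x)-\Psi_b(y)$. Since $\Psi_b$ is convex and vanishes at $0$, we also have $\Psi_b(y_t)\le\gamma\sum_{s'}P(s'|s,a^*)\Psi_b(x_t(s'))$. By the choice of $s$,

$$\sum_{t=0}^kw_t\,g(x_t(s)-y_t)\ge c\sum_{t=0}^k\big(\Psi_b(x_t(s))-\Psi_b(y_t)\big)\ge c(1-\gamma)S(s).$$

Monotonicity in $t$ gives $S(s)\ge(k+1)\Psi_b(\|x_k\|_\infty)$. These three inequalities yield (2). Then (3) follows from $\Psi_b(x)\ge x$. □

### B.2 PROOF OF COROLLARY 3.1

Take $c=\phi'(0)$. The ratio $(\phi(t)g(t)-ct)/(t(\phi(t)-1))$ is continuous away from $0$, and it is bounded near $0$ by Taylor's theorem. So case (a) holds for some finite $K$.

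Choose $b_0\geq0$ with $cb_0>-g''(0)$. Then $g\ge c\psi_{b_0}\ge c\psi_b$ on some interval $[-z,z]$, for all $b\ge b_0$. On $[z,R]$ we have $c\psi_b\le c/b$. On $[-R,-z]$ we have $c\psi_b\le-c\Psi_b(z)$, which tends to $-\infty$ as $b\to\infty$. Hence $g\ge c\psi_b$ on $[-R,R]$ for large $b$, and (3) applies. □

## C PROOF OF THEOREM 3.2

**Proof sketch**

- We divide the iterations into epochs of geometrically growing length.
- Each state is assigned a finite set of integers. In epoch $i$, its rescaled value should be close to the largest element of that set not exceeding $i$.
- A *passive* action supplies all but the last step of this staircase. An *active* action supplies the last step.
- The active action leads to a shifted staircase, which keeps it suppressed because (5) fails. We tune one transition parameter so that it is adopted at the required time.

### C.1 CONSTANTS

Since $b$ is not admissible, (5) fails for some $x,y>0$. After multiplying by $e^{by}$, we can choose $\nu>0$ such that

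$$(g(-x)+2\nu)\int_0^ye^{bs}ds+(g(y)+2\nu)\int_y^{x+y}e^{bs}ds<0.$$

Let $F=g(2x+2y)-g(-2x-2y)$. For $u>0$ define

$$X=\lfloor x/u\rfloor,\quad Y=\lfloor y/u\rfloor,\quad M=X+Y,\quad\tau=e^{bu},\quad f(d)=g(u(d+2))-g(-u).$$

As $u\to0$, we have $f(-X)\to g(-x)$ and $f(Y)\to g(y)$. By convergence of Riemann sums, we can fix $u$ so small that $X,Y\ge2$, $\tau^2\le2$, $2F(\tau-1)\le\nu$, and

$$(f(-X)+2\nu)\sum_{j=0}^{Y-1}\tau^j+(f(Y)+2\nu)\sum_{j=Y}^{M-1}\tau^j\le0.\tag{7}$$

Note that $|f(-X)|\le F$ and $0<f(Y)\le F$. Set

$$\kappa=\min\{g(u/8),-g(-u/8)\}\in(0,F],\qquad\eta_0=\frac{\delta u}{8M}.$$

Given $\eta\le\eta_0$, $H$ and $\lambda$, put

$$n=\lfloor R/u\rfloor,\qquad B=\frac{\log(8Mn)}\lambda,\qquad W=\lceil2B/\kappa\rceil,\qquad\Lambda=W\max\{4F/\nu,\ 7F/\kappa\}.$$

Below, "constant" and "$R$ large" refer to quantities and thresholds that depend only on $\phi,b,\delta$. For $R$ large, $\lambda B\ge\max\{4,\kappa\}$. Hence $1/\lambda\le B/4$, $W\le3B/\kappa$ and $\lambda\Lambda\ge14\ge\tau^3$. Also,

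$$1-\gamma^n\le n/H\le\eta/u\le\delta/(8M).\tag{8}$$

Let $t_0=0$ and $t_{i+1}=t_i+\lceil\Lambda\tau^i\rceil$. *Epoch* $i$ is the set of iterations $[t_i,t_{i+1})$. Its *core* is the nonempty set $[t_i+W,\,t_{i+1}-W)$.

For each fixed $i$, the ratio $t_i/B$ is bounded by a constant. So we can fix an integer constant $m_0$ and a constant $C_1\ge m_0$ such that

$$m_0B\ge3B+2Ft_{2M},\qquad C_1B\ge Ft_{m_0}.$$

### C.2 THE MDP

A *label* is an integer triple $\alpha=(\theta,\xi,m)$ with $0\le\theta<M$ and $0\le\xi\le m\le n$. We call $m$ its *level*. Define

$$E_\alpha=\{0\}\cup\{0\le j\le\xi:j\equiv\theta \pmod M\}\cup\{\xi,\dots,m\},\qquad[i]_\alpha=\max\{j\in E_\alpha:j\le i\}.$$

Consecutive elements of $E_\alpha$ differ by at most $M$. For $m\ge1$, let $m^-=[m-1]_\alpha$ and $\alpha^-=(\theta,\min\{\xi,m^-\},m^-)$. Then $E_{\alpha^-}=E_\alpha\setminus\{m\}$.

The states are the pairs $(h,\alpha)$ with $h\in\{0,\dots,n-m\}$. There are at most $M(n+1)^3$ of them. A state of level $0$ is absorbing and pays $hu/R\in[0,1]$ per step under every action. All other rewards are zero. Let $\bot=(0,(0,0,0))$, which has value $0$.

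There are $|\mathcal A|=2\lceil(8Mn)^{C_1}\rceil$ actions. At a state $(h,\alpha)$ of level $m\ge1$, a number $N_\alpha$ of them are active and the rest are passive.

- A **passive** action moves to $(h,\alpha^-)$ with probability $\gamma^{m-1-m^-}$, and otherwise to $\bot$.
- If $m\le m_0$, an **active** action moves to $(h+m-m^-,\alpha^-)$ with probability $\gamma^{m-1-m^-}$, and otherwise to $\bot$.
- If $m>m_0$, an **active** action moves to $(h+1,\alpha')$, where $\alpha'=((\theta+Y)\bmod M,\ \xi',\ m-1)$. Here $\xi'$ is random, takes values in $\{\lfloor\zeta_\alpha\rfloor,\lceil\zeta_\alpha\rceil\}$, and has mean $\zeta_\alpha\in[0,m-1]$.

The parameters $N_\alpha$ and $\zeta_\alpha$ will be chosen in order of increasing level. The iterates at a state do not depend on the parameters of higher levels.

At a given state, let $p_k$ be the total probability of the active actions, and let $\ell_k=\lambda^{-1}\log\frac{p_k}{1-p_k}$. As $N_\alpha$ runs from $1$ to $|\mathcal A|/2$, the number $\lambda\ell_0$ rises from at most $-C_1\lambda B$ to $0$, in steps of at most $2\log 2<2$. So $\ell_0$ can be placed within $B/4$ of any point of $[-C_1B,0]$.

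By induction on the level, $p_k$ does not depend on $h$, and

$$V^k(h,\alpha)=\frac u\eta\,\gamma^m\,(h+v_k(\alpha)).$$

Here $v_k=0$ at level $0$, and for $m\ge1$,

$$v_k(\alpha)=(1-p_k)v_k(\alpha^-)+p_kq_k,\qquad q_k=\begin{cases}m-m^-+v_k(\alpha^-),&m\le m_0,\\ 1+\mathbb E\,v_k(\alpha'),&m>m_0.\end{cases}\tag{9}$$

Thus $0\le v_k(\alpha)\le m$. By Lemma A.1 applied to $\phi^\lambda$, $v_k(\alpha)$ is nondecreasing in $k$. With $G_k=q_k-v_k(\alpha^-)$, the update reads

$$\ell_{k+1}-\ell_k=J_k:=g\big(u\gamma^m(1-p_k)G_k\big)-g\big(-u\gamma^mp_kG_k\big).\tag{10}$$

Whenever $|G_k|\le2M$, the following hold.

- **(F1)** $|J_k|\le F$. This is because $2Mu\le2x+2y$.
- **(F2)** If $G_k\ge1/2$, then $J_k\ge\kappa$. Indeed, both terms of (10) contribute nonnegatively, $\gamma^m\ge1/2$, and one of $p_k$ and $1-p_k$ is at least $1/2$.
- **(F3)** If $\ell_k\le-B$ and $G_k\le d+3/2$, then $J_k\le f(d)$. Indeed, $p_k\le1/(8Mn)$ and (8) give $\gamma^m(1-p_k)G_k\le G_k+1/2$ and $\gamma^mp_kG_k\le1$.

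### C.3 THE STAIRCASE LEMMA

**Lemma C.1.** *For $R$ large, the parameters can be chosen so that every label $\alpha$ of level $m$ satisfies*

$$|v_k(\alpha)-[i]_\alpha|\le\frac m{4n}\qquad\text{for all }i\ge0\text{ and all }k\text{ in the core of epoch }i.\tag{11}$$

*Proof.* Level $0$ is trivial. Fix $\alpha=(\theta,\xi,m)$ with $m\ge1$, and assume (11) at all lower levels.

**Step 1: $|G_k|\le2M$ for all $k$ and all choices of $N_\alpha,\zeta_\alpha$.** If $m\le m_0$, then $G_k=m-m^-\in[1,M]$.

Otherwise, let $\tilde\alpha$ be $\alpha^-$ or a possible value of $\alpha'$. For all $i$ we have $\min\{i,m\}-M\le[i]_{\tilde\alpha}\le\min\{i,m\}$. For $k$ in epoch $i$, use monotonicity to compare with the cores of epochs $i-1$ and $i+1$. When $i=0$, use $v_k\ge0$ for the lower bound. This gives

$$\min\{i,m\}-M-\tfrac54\le v_k(\tilde\alpha)\le\min\{i,m\}+\tfrac54.$$

Hence $|G_k|\le M+7/2\le2M$.

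**Step 2: reduction to a switching property.** It suffices to arrange that

$$\ell_k\le-B\ \text{ for }k<t_m-W,\qquad\ell_k\ge B\ \text{ for }k\ge t_m+W.\tag{12}$$

Suppose (12) holds. In the core of an epoch $i<m$, we have $p_k\le1/(8Mn)$. So $v_k(\alpha)$ is within $1/(4n)$ of $v_k(\alpha^-)$, and $[i]_{\alpha^-}=[i]_\alpha$. In the core of an epoch $i\ge m$, similarly, $v_k(\alpha)$ is within $1/(4n)$ of $q_k$. By the induction hypothesis, $q_k$ is within $(m-1)/(4n)$ of $m=[i]_\alpha$. Both cases give (11).

**Step 3: levels $m\le m_0$.** Here $G_k=m-m^-\ge1$, so $J_k\ge\kappa$ for all $k$. Let $a=g(u\gamma^m(m-m^-))\in[\kappa,F]$, and place $\ell_0$ within $B/4$ of $-at_m$.

Let $k_1$ be the first index with $\ell_{k_1}>-B$. For $k<k_1$ we have $|J_k-a|\le2\omega(u/n)$, where $\omega$ is the modulus of continuity of $g$ on $[-2x-2y,\,2x+2y]$. For $R$ large, $2\omega(u/n)\,t_{m_0}\le B/4$. Therefore

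$$|\ell_k+a(t_m-k)|\le B/2\qquad\text{for }k\le\min\{k_1,t_m\}.$$

This forces $k_1\le t_m$, and then $a(t_m-k_1)<3B/2$. So $t_m-W<k_1\le t_m$. Since $\kappa W\ge2B$, (12) follows.

**Step 4: levels $m>m_0$.** Place $\ell_0$ within $B/4$ of $-2B-2Ft_{2M}$. We first prove two claims that hold for every $\zeta=\zeta_\alpha\in[0,m-1]$.

*Claim 1. We have $\ell_k\le-B$ for all $k\le t_{\lfloor\zeta\rfloor+1}$.*

Let $i_0=\theta+M<2M$. Put $d_i=-X$ if $(i-\theta)\bmod M<Y$, and $d_i=Y$ otherwise.

Consider $i_0\le i<\lfloor\zeta\rfloor$, and let $\bar\imath$ be the largest integer not exceeding $i$ that is congruent to $\theta$ modulo $M$. Then $[i]_{\alpha^-}\ge\bar\imath$. Since $\xi'>i$, we also have $[i]_{\alpha'}=\bar\imath+d_i$. By (11), $G_k\le d_i+3/2$ on the core of epoch $i$.

By (7), the terms $\tau^i(f(d_i)+2\nu)$ have a nonpositive sum over each period of length $M$, counting from $i_0$. Within a period, the negative terms come first. Hence

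$$\sum_{i=i_0}^{j-1}\tau^i(f(d_i)+2\nu)\le0\qquad\text{for every }j\ge i_0.\tag{13}$$

We now use induction on $k$, starting from $\ell_0\le-B$. Let $t_j<k\le t_{j+1}$ with $j\le\lfloor\zeta\rfloor$, and suppose the claim holds at all earlier indices. If $j<i_0$, then (F1) gives $\ell_k-\ell_0\le Ft_{2M}$.

If $j\ge i_0$, consider an epoch $i\in[i_0,j)$. Apply (F3) on its core and (F1) at its $2W$ other indices. The increments over this epoch sum to at most

$$\Lambda\tau^if(d_i)+4WF\le\Lambda\tau^i(f(d_i)+\nu).$$

Use (F1) before epoch $i_0$ and in epoch $j$. Then (13) and $2F(\tau-1)\le\nu$ give

$$\ell_k-\ell_0\le Ft_{i_0}-\nu\Lambda\frac{\tau^j-\tau^{i_0}}{\tau-1}+2F\Lambda\tau^j\le Ft_{i_0}+2F\Lambda\tau^{i_0}\le2Ft_{2M}.$$

In both cases $\ell_k\le-B$, which proves Claim 1.

*Claim 2. Let $\lceil\zeta\rceil\le i\le m-1$. The sum of $J_k$ over any subset of epoch $i$ is at least $-2WF$. It is at least $2WF+B$ if the subset contains the core. Moreover, $J_k\ge\kappa$ for all $k\ge t_{m-1}+W$.*

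Here $[i]_{\alpha'}=i\ge[i]_{\alpha^-}$. So on the core, $G_k\ge1/2$ by (11), and $J_k\ge\kappa$ by (F2). The indices outside the core contribute at least $-2WF$. A subset containing the core therefore has sum at least

$$\kappa(\Lambda-2W)-2WF\ge3WF\ge2WF+B.$$

For $k\ge t_{m-1}+W$, (11) and monotonicity give $q_k\ge m-1/4$, while $v_k(\alpha^-)\le m-1$. So (F2) applies again. This proves Claim 2.

*Choice of $\zeta$.* The sequences $v_k$ at lower levels are already fixed. Each $q_k$ is therefore a continuous, piecewise linear function of $\zeta$. By (10), $\ell_{t_m}$ is continuous in $\zeta$.

At $\zeta=m-1$, Claim 1 gives $\ell_{t_m}<0$. At $\zeta=0$, Claim 2 and the choice of $m_0$ give $\ell_{t_m}\ge\ell_0+mB>0$. Choose $\zeta\in(0,m-1)$ with $\ell_{t_m}=0$. Then $\lceil\zeta\rceil\le\lfloor\zeta\rfloor+1\le m-1$. We check (12) on four ranges.

- For $k\le t_{\lfloor\zeta\rfloor+1}$, Claim 1 applies.
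- For $t_{\lfloor\zeta\rfloor+1}<k\le t_{m-1}+W$, split $[k,t_m)$ according to epochs. Every piece except possibly the first contains a core, and the last piece always does. Claim 2 gives $\ell_{t_m}-\ell_k\ge B$.
- For $t_{m-1}+W<k<t_m-W$, we have $\ell_{t_m}-\ell_k\ge\kappa W\ge B$.
- For $k\ge t_m+W$, we have $\ell_k\ge\kappa W\ge B$.

Thus (12) holds, and the induction is complete. □

### C.4 COMPLETION OF THE PROOF

Take $\alpha=(0,0,n)$ and $s_0=(0,\alpha)$. By the recursion (9), the policy that always plays an active action has $v=m$ at every label of level $m$. By (8), for $R$ large,

$$V^*(s_0)\ge\gamma^n\,\frac{un}\eta\ge(1-\delta/2)(1-u/R)H\ge(1-\delta)H.$$

Let $k$ lie in epoch $i$. Monotonicity and (11) in epoch $i+1$ give $v_k(\alpha)\le i+2$. Hence

$$V^k(s_0)\le\frac{u(i+2)}\eta=\frac{\log\tau^{i+2}}{b\eta}.$$

If $i=0$, then $\tau^{i+2}\le2$. If $i\ge1$, then $\lambda k\ge\lambda\Lambda\tau^{i-1}\ge\tau^{i+2}$. This proves (4). The bounds on $|\mathcal S|$ and $|\mathcal A|$ follow from $n\le R/u$. □

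## D PROOFS OF RESULTS IN SECTION 3.3

### D.1 PROOF OF THEOREM 3.3

Let $\varepsilon=\max\{\rho H,1\}$.

**Upper bound.** Suppose $b=b_\phi<\infty$. By Lemma A.2, $g\ge c\psi_b$ for some $c>0$. Fix $\eta$. By (A3), there is $z\in(0,\eta]$, with $1/z$ bounded by a polynomial in $H$, such that

$$\sigma=g(z)\le\frac c{4H}\min\{\eta,1/b\},$$

where $1/0=\infty$. The growth assumption gives $K=(1+g(R))/z\le e^{o(H)}$. So (2) yields

$$\Psi_b\big(\eta\|V^*-V^k\|_\infty\big)\le\frac\eta2+\frac{e^{b\eta H+o(H)}}{k+1}.$$

Moreover,

$$\Psi_b(\eta\varepsilon)\ge\int_{\eta(\varepsilon-1)}^{\eta\varepsilon}e^{bs}ds\ge\eta e^{b\eta(\varepsilon-1)}\ge\eta.$$

Hence $N_\rho(\eta,H)\le e^{(1-\rho)b\eta H+o(H)}$ for every fixed $\eta$.

**Lower bound.** This is trivial if $b_\phi=0$. Otherwise, take $0<b<b_\phi$ and $0<\delta<1-\rho$. For $\eta\le\eta_0$ and $H$ large, the MDP of Theorem 3.2 with $\lambda=1$ has $\log|\mathcal A|\le H$. By (4),

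$$\log(2+T(\varepsilon))\ge b\eta\big((1-\delta)H-\varepsilon\big).$$

Let $H\to\infty$, then $\eta\to0$, and finally $\delta\downarrow0$ and $b\uparrow b_\phi$.

The statement for fixed $\eta$ follows from the upper bound and Remark 3.2. □

### D.2 PROOF OF THEOREM 3.4

Clearly 2 implies 1.

**3 implies 2.** Apply Theorem 3.1(b) with $b=0$. By (A3), we can choose $z\in(0,\eta]$ with $g(z)\le c\eta\varepsilon/(2H)$ and $1/z\le\mathrm{poly}(H,1/\varepsilon)$. Then $K\le\mathrm{poly}(H,1/\varepsilon)$. By (2), the error is at most $\varepsilon$ once

$$k+1\ge\frac{2H(\log|\mathcal A|+KR)}{c\eta\varepsilon}.$$

**1 implies 3.** Theorem 3.2 and Remark 3.2 force $b_\phi=0$. By Lemma A.2, this is the lower inequality in 3.

For the upper inequality, let $H\ge8$ and consider an MDP with four states and two actions. The states $\top$ and $\bot$ are absorbing. The only nonzero reward is $1$, paid at $\top$.

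- At $s_1$, action 1 leads to $\top$ and action 0 leads to $\bot$.
- At $s_0$, action 1 leads to $s_1$. Action 0 leads to $\top$ with probability $\gamma-1/(\gamma H)$, and otherwise to $\bot$.

Then $V^*(s_0)=\gamma^2H$ and $Q^k(s_0,0)=\gamma^2H-1$. The gap $G_k=Q^k(s_0,1)-Q^k(s_0,0)$ satisfies $G_k\le1$ for all $k$, and $G_0=1-\gamma^2H/2\le-H/4$.

The log-odds of action 1 at $s_0$ start at $0$ and are at most $-g(\eta H/8)$ after one iteration. Each later iteration raises them by at most $g(\eta)-g(-\eta)$. The error at $s_0$ is at least $1/2$ while they are nonpositive. Hence

$$g(\eta H/8)\le\big(g(\eta)-g(-\eta)\big)\,T(1/4)\le\mathrm{poly}(H).$$

Since $H\ge8$ is arbitrary and $g$ is nondecreasing, the upper inequality follows. □

### D.3 PROOF OF COROLLARY 3.2

Suppose $b_\phi=0$, so that $g(t)\ge ct$ on $\mathbb R$ for some $c>0$. Then $\phi$ is unbounded. If $g$ is concave, then $g(t)-ct$ is concave and nonnegative on $\mathbb R$, hence constant, hence zero. If $g$ is odd, then $g(t)=-g(-t)\le ct$, so $g$ is again linear. If $\phi'(0)=1$, then $c=1$, so $\phi(-t)\ge e^{-t}$ for all $t$. Each of the three cases is thus contradicted, and Remark 3.2 gives the lower bound. □

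## E COMPUTATIONS FOR SECTION 4.1

For $e^t$ and $e^{\max\{t,-w\}}$, we have $g(t)\ge t$. For $(1+e^t)/2$, we have $g(t)\ge t/2$.

If $g$ is differentiable at $0$ and $g\ge c\psi_b$, then $c=g'(0)$. Letting $t\to\infty$ gives $b\ge g'(0)/\sup g$. This lower bound equals $1/w$ for the two rules clipped from above, and $1/(2\log2)$ for the sigmoid. It is attained for the clipped rules, because $\psi_{1/w}(t)\le\min\{t,w\}\le\operatorname{clip}(t,-w,w)$.

For the sigmoid, let $b=1/(2\log2)\in(1/2,1)$ and $\chi=g-\psi_b/2$. Then

$$(1+e^t)\chi'(t)=1-\tfrac12\big(e^{-bt}+e^{(1-b)t}\big).$$

The right side is concave, vanishes at $0$ with positive slope, and tends to $-\infty$ as $t\to\infty$. So $\chi$ decreases on $(-\infty,0]$ to $\chi(0)=0$, then increases, and then decreases to its limit $\log2-1/(2b)=0$. Hence $\chi\ge0$, and the lower bound is attained.

Finally, let $g(t)=\operatorname{sgn}(t)|t|^p$. For all $b\ge0$ and $c>0$, the inequality $g\ge c\psi_b$ fails as $t\downarrow0$ when $p>1$, and as $t\uparrow0$ when $p<1$. Hence $b_\phi=\infty$.
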